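\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\mP}{\mathbb P}
\newcommand{\cO}{\mathcal O}
\newcommand{\cI}{\mathcal I}
\newcommand{\bA}{\mathbf A}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\wt}{\widetilde}
\newcommand{\wto}{\overset{w}{\longrightarrow}}

\title{The Power Envelope of Residuals-Based\\ Tests for Cointegration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent This paper derives the Gaussian local power envelope for all no-cointegration tests that are scale invariant functions of OLS residuals. As the number $m$ of regressors grows, the residuals become exactly as informative as the regression error, adjusted for its long-run correlation with the regressors, plus an independent Brownian motion of equal variance. The envelope therefore has a nontrivial limit, also when $m$ grows at any rate slower than sample size. A test based on twice cumulated residuals attains this limit without a lag length, kernel or bandwidth. The standard tests do not. Under alternatives $\rho=1+c/T$, the ADF, $\widehat Z_\alpha$ and MSB tests need $|c|$ of order $m^{3/4}$, whereas order $m^{1/2}$ suffices for the variance ratio test if the squared long-run correlation is below one half. This reverses the ranking known for few regressors. Above one half, all four tests are biased.
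\end{abstract}

\section{Introduction}

Following Engle and Granger (1987), the usual safeguard against spurious regression is a unit root test on the ordinary least squares (OLS) residuals. Leading choices are the augmented Dickey-Fuller (ADF) and $\widehat Z_\alpha$ tests (Phillips and Ouliaris, 1990), the MSB test (Pesavento, 2007) and the variance ratio test of Breitung (2002), whose residuals-based version is analyzed in Reichold (2022). Their local asymptotic power has been compared one test at a time (Pesavento, 2004, 2007; Perron and Rodr\'iguez, 2016). Reichold (2022) finds that the tuning parameter free variance ratio test has clearly the lowest local asymptotic power, and raises the question of improving it. He also reports that all four tests lose power as the number $m$ of regressors increases, and that power can fall below the nominal level when the squared long-run correlation $R^2$ between errors and regressors is large.

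These comparisons lack a benchmark, so they cannot tell whether a weakness is due to the statistic or to the residuals. Power bounds exist for an observed series (Elliott et al., 1996), for a known cointegrating vector (Elliott et al., 2005) and for tests that use the full system (Elliott and Pesavento, 2009; Zhou, 2023). Kremers et al.\ (1992) explain why the residuals-based Dickey-Fuller test can lose against error correction tests. Closest to our question, Perron and Rodr\'iguez (2016) apply point optimal unit root statistics to residuals. These statistics are not derived from the likelihood of the residuals, so their power is not known to bound that of other tests. To our knowledge, no sharp bound for the class of all residuals-based tests is available.

This paper derives that bound for every $m$. Its main result, Proposition~\ref{prop:main}, then identifies the information in the residuals when $m$ is large. Although the regression removes almost all low-frequency variation, the residuals can still detect alternatives $\rho=1+c/T$ with fixed $c$. The twice cumulated, self-normalized residuals are asymptotically sufficient, and an explicit test based on them attains the envelope. We also obtain the limiting power functions of the four standard tests. All have trivial power at fixed $c$, the variance ratio test beats the other three by a polynomial factor when $R^2<1/2$, and all are biased when $R^2>1/2$.

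The proofs use series expansions of Brownian motion in the spirit of Phillips (1998, 2002), who studies regressions on many deterministic trends. Large cointegrated systems are treated by Onatski and Wang (2018) and Bykhovskaya and Gorin (2022), who consider canonical correlations rather than residuals. Our matrix estimates adapt arguments from Halko et al.\ (2011) and the leave-one-out method used by, e.g., Derezi\'nski et al.\ (2020) and Cheng and Montanari (2024). Bounding the power of all tests requires two further ingredients, an exact change of variables (Lemma~\ref{lem:rot}) and a resampling step that leaves the residuals unchanged (Lemma~\ref{lem:key}).

Section~\ref{sec:model} sets out the model, Section~\ref{sec:theory} states the results and Section~\ref{sec:conc} concludes. The Appendix contains the proofs.

We write $\langle f,g\rangle=\int_0^1fg$, $\|\cdot\|$ for the corresponding norm and for operator norms, $\|\cdot\|_F$ for the Frobenius norm and $|\cdot|$ for the Euclidean norm. The $j$-th unit vector is $e_j$, $\Phi$ is the standard normal distribution function and $\alpha\in(0,1)$ is the nominal level. Sample paths are interpolated linearly and $\wto$ denotes weak convergence, for paths in $C[0,1]$.

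\section{The Model and Assumptions}\label{sec:model}

For $t=1,\ldots,T$, let the scalar $y_t$ and the $m$-vector $x_t$ satisfy
\begin{equation}
x_t=x_0+\mu t+\sum_{s=1}^tv_s,\qquad y_t=d_t'\tau+x_t'\beta+u_t,\qquad u_t=\rho u_{t-1}+\xi_t,
\end{equation}
with $\rho=1+c/T$. The null hypothesis of no cointegration is $c=0$ and the alternative is $c<0$. As in Reichold (2022), we distinguish the cases D0 (no $d_t$, $x_0=\mu=0$), D1 ($d_t=1$, $\mu=0$) and D2 ($d_t=[1,t]'$). A tilde denotes the corresponding OLS detrending and $P$ the detrending projection. All results cover the three cases.

Let $\widehat u_t$ be the OLS residuals from regressing $y_t$ on $d_t$ and $x_t$. A \emph{residuals-based test} is any measurable function of $(\widehat u_1,\ldots,\widehat u_T)$ with values in $[0,1]$ that is invariant to positive rescaling. This allows for any scale invariant rule that selects lags, bandwidths or critical values from the residuals.

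\begin{assumption}\label{ass:fclt}
It holds that $u_0=O_\mP(1)$, and $T^{-1/2}\sum_{t\le rT}[\xi_t,v_t']'$ converges weakly to a Brownian motion with covariance matrix $\Omega>0$.
\end{assumption}

\begin{assumption}\label{ass:gauss}
It holds that $u_0=0$, and the $[\xi_t,v_t']'$ are i.i.d.\ $\mathcal N(0,\Omega)$ with $\Omega>0$.
\end{assumption}

Power bounds are derived under Assumption~\ref{ass:gauss}. The proposed test needs only Assumption~\ref{ass:fclt}.

Put $\sigma^2=\Omega_{\xi\xi}-\Omega_{\xi v}\Omega_{vv}^{-1}\Omega_{v\xi}$, $R^2=1-\sigma^2/\Omega_{\xi\xi}$, $\delta=\{R^2/(1-R^2)\}^{1/2}$ and $\theta=(c,\delta)$. A nonsingular transformation of $x_t$ does not change the residuals. We may thus assume that $T^{-1/2}\sum_{t\le rT}v_t$ converges to a standard Brownian motion $X$ and $T^{-1/2}\sum_{t\le rT}\xi_t$ to $\sigma(W_0+\delta X_1)$, where $W_0$ is a standard Brownian motion independent of $X$. Then $T^{-1/2}u_{\lfloor rT\rfloor}\wto\sigma(Z+\delta X_1)$, where
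\begin{equation}\label{eq:Z}
dZ=c(Z+\delta X_1)\,dr+dW_0,\qquad Z(0)=0.
\end{equation}
Under the null hypothesis $W=[Z,X']'$ is a standard Brownian motion, and its likelihood ratio is
\begin{equation}\label{eq:L}
L_\theta(W)=\exp\Big(c\int_0^1(Z+\delta X_1)\,dZ-\frac{c^2}2\int_0^1(Z+\delta X_1)^2dr\Big).
\end{equation}
The residuals satisfy $T^{-1/2}\widehat u_{\lfloor rT\rfloor}\wto\sigma sQ$, where
\begin{equation}\label{eq:Q}
Q=\frac{\wt Z-\wt X'b}{s},\qquad b=\Big(\int_0^1\wt X\wt X'\Big)^{-1}\int_0^1\wt X\wt Z,\qquad s=(1+|b|^2)^{1/2}.
\end{equation}
Under Assumption~\ref{ass:gauss}, these objects have exact finite sample counterparts $W_T$, $L_{\theta,T}$ and $Q_T$, with integrals replaced by sums and with lagged integrands in \eqref{eq:Z} and \eqref{eq:L}. Under the null hypothesis $W_T$ is a standard Brownian motion sampled at the dates $t/T$. The residual vector is a positive multiple of $Q_T$. We let $T=\infty$ refer to the limiting objects.

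\section{Asymptotic Theory}\label{sec:theory}

\subsection{The Power Envelope}

Let $\pi_{m,T}(\theta)$ be the supremum of the power against $\theta$ over all residuals-based tests of level $\alpha$ under Assumption~\ref{ass:gauss}. Weak convergence of the residuals does not determine its limit, because a test need not be a continuous functional of the path. We need the likelihood of the residuals.

For $b\in\mathbb R^m$, and for a vector of $1+m$ paths $W=[U,V']'$ with Gram matrix $\bA=\int_0^1\wt W\wt W'$, define
\begin{equation}
\Gamma_b=\begin{bmatrix}1/s&b'/s\\-b/s&(I+bb')^{-1/2}\end{bmatrix},\qquad
\psi(W)=\frac{\det\bA}{|\bA e_1|^{m+1}},\qquad b^*=\frac{\langle\wt V,\wt U\rangle}{\|\wt U\|^2}.
\end{equation}
The matrix $\Gamma_b$ is orthogonal. Since $L_\theta$ is a function of $\int WW'$ and $\int W\,dW'$, we can define $L_\theta(\Gamma W)$ for a random matrix $\Gamma$ by multiplying these two matrices by $\Gamma$ from the left and by $\Gamma'$ from the right.

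\begin{proposition}\label{prop:fixed}
Let $m\ge1$ be fixed.

(a) Under $\theta$, the law of $Q$ has the density
\[
f_\theta(Q)=\E\big[\psi(W)L_\theta(\Gamma_{b^*}W)\,\big|\,\wt U=Q\big]
\]
with respect to the law of a detrended Brownian motion, where $W=[U,V']'$ is a standard Brownian motion. For $c=0$ we denote this density by $f_0$.

(b) As $T\to\infty$, $\pi_{m,T}(\theta)$ converges to the power of the level $\alpha$ test that rejects for large values of $f_\theta(Q)/f_0(Q)$, which is
\begin{equation}\label{eq:NP}
\pi_{m,\infty}(\theta)=\min_{k\ge0}\big\{\alpha k+\E_0\big(f_\theta(Q)/f_0(Q)-k\big)_+\big\}.
\end{equation}
\end{proposition}

\begin{remark}
Let $\mu_j=\langle Q,K^jQ\rangle$, where $K$ is the covariance operator of a detrended Brownian motion. For $m=1$, conditioning on $\langle\wt V,Q\rangle=\mu_1^{1/2}N$ with $N\sim\mathcal N(0,1)$ gives
\[
f_0(Q)=\E_N\frac{\mu_0\{\tr K+(N^2-1)\mu_2/\mu_1\}-\mu_1N^2}{\mu_0^2+\mu_1N^2}.
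\]
In cases D1 and D2, $\mu_1/\mu_0$ is the limiting variance ratio statistic. Cumulated residuals thus enter the likelihood already with one regressor.
\end{remark}

\subsection{An Optimal Test with Many Regressors}

With $\cI f(r)=\int_0^rf$ and its adjoint $\cI^*f(r)=\int_r^1f$, we have $K=P\cI\cI^*P$. Its sample version $K_T$ maps $\widehat u$ to the detrended values of $T^{-2}\sum_{i=1}^t\sum_{l=i}^T\widehat u_l$. Define the \emph{twice cumulated residuals}
\begin{equation}
Y_{m,T}(t/T)=\frac{\sqrt{2m^3}\,(K_T\widehat u)_t}{\big(T^{-1}\sum_{i=1}^T\widehat u_i^2\big)^{1/2}},\qquad Y_{m,\infty}=\frac{\sqrt{2m^3}\,KQ}{\|Q\|},
\end{equation}
with $Y_{m,T}(0)=Y_{m,T}(1/T)$. As in the variance ratio statistic, the long-run variance cancels. Under Assumption~\ref{ass:fclt}, the continuous mapping theorem gives $Y_{m,T}\wto Y_{m,\infty}$ for each $m$, and the limiting null distribution is free of nuisance parameters.

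Let $Z^\dagger$ be a standard Brownian motion independent of $W$ and put
\begin{equation}
Y=(Z+Z^\dagger)/\sqrt2.
\end{equation}
Under the null hypothesis $Y$ is a standard Brownian motion. In general, \eqref{eq:Z} implies $\operatorname{Var}\int h\,dZ=\|h\|^2+\langle h,Hh\rangle$, where $H$ has the kernel
\begin{equation}\label{eq:H}
H(r,r')=\frac{|c|}2\Big\{(\delta^2-1)e^{c|r-r'|}-(\delta^2+1)e^{c(r+r')}\Big\}.
\end{equation}
The same holds for $Y$ with $H/2$ in place of $H$.

The likelihood ratio $\Lambda_\theta$ of $\wt Y$ is explicit. Let $\gamma=|c|\{(1+\delta^2)/2\}^{1/2}$ and $\chi(r)=\gamma\tanh\{\gamma r+\operatorname{artanh}(|c|/2\gamma)\}$. For a piecewise linear path $f$, solve $da=-\chi a\,dr+(\chi+c)\,df$ with $a(0)=0$ and set
\begin{equation}\label{eq:Lambda}
\log\Lambda_\theta^0(f)=\int_0^1a\,df-\frac12\int_0^1(a^2+\chi+c)\,dr.
\end{equation}
This functional extends continuously to $C[0,1]$. In cases D0 and D1, $\Lambda_\theta=\Lambda_\theta^0$. In case D2, $\Lambda_\theta(f)$ is the mean over $N\sim\mathcal N(0,1)$ of $\Lambda_\theta^0$ at the path $f(r)+r\{N-f(1)+f(0)\}$. Let $k_\alpha$ be the $(1-\alpha)$-quantile of $\Lambda_\theta(\wt Y)$ under the null hypothesis, and let $\pi^*(\theta)=\mP_\theta(\Lambda_\theta(\wt Y)>k_\alpha)$ be the power envelope for observing $\wt Y$.

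\begin{proposition}\label{prop:main}
Fix $\theta$ with $c<0$ and let $m\to\infty$. Suppose either that $T=\infty$, or that Assumption~\ref{ass:gauss} holds and $m/T\to0$.

(a) $Y_{m,T}\wto\wt Y$, both under the null hypothesis and under $\theta$.

(b) Under the null hypothesis, the likelihood ratio of the entire residual path $Q_T$ equals $\Lambda_\theta(Y_{m,T})+o_\mP(1)$.

(c) $\pi_{m,T}(\theta)\to\pi^*(\theta)>\alpha$. The test that rejects if $\Lambda_\theta(Y_{m,T})>k_\alpha$ has size tending to $\alpha$ and power tending to $\pi^*(\theta)$.
\end{proposition}

The case $T=\infty$ shows that the test has the same limiting size and power under any short-run dynamics allowed by Assumption~\ref{ass:fclt}, when first $T$ and then $m$ tends to infinity. For a given $m$, critical values can be taken from $\Lambda_\theta(Y_{m,\infty})$. Like every point optimal test, it is directed at a chosen alternative. The path $Y_{m,T}$ does not depend on this choice and, by (b), is asymptotically sufficient for all alternatives.

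\begin{remark}
The intuition is as follows. The regression shrinks the component of $Z$ at frequency $\omega$ by a factor of about $\omega^2/(\omega^2+4m^2)$. At low frequencies, cumulating twice and multiplying by $4m^2$ reverses this. The regression also mixes in the combination $X'b$ of the regressors, with $|b|\to1$. This produces $Z^\dagger$, and part (b) shows that no function of the residuals can remove it.
\end{remark}

The effect of $R^2$ on the envelope is not monotone.

\begin{corollary}\label{cor:half}
If $R^2\ne1/2$, then $\pi^*(\theta)\to1$ as $c\to-\infty$. If $R^2=1/2$, then
\[
\pi^*(\theta)\le2\Phi\Big(\frac{2\Phi^{-1}((1+\alpha)/2)}{\sqrt{3+e^{2c}}}\Big)-1,
\]
with equality in cases D0 and D1. For $\alpha=0.05$, this is below $0.058$ for every $c<0$.
\end{corollary}

\subsection{Local Asymptotic Power of the Standard Tests}

Under the usual conditions on lags and bandwidths, the limits of the four standard statistics as $T\to\infty$ are given in Pesavento (2007, Theorem~1) and Reichold (2022, Proposition~3). In terms of \eqref{eq:Q} they are
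\begin{equation}\label{eq:stats}
\begin{gathered}
\mathrm{VR}=\frac{\langle Q,KQ\rangle}{\|Q\|^2},\qquad \mathrm{MSB}=\|Q\|,\\
\widehat Z_\alpha=\frac{Q(1)^2-Q(0)^2-1}{2\|Q\|^2},\qquad \mathrm{ADF}=\|Q\|\,\widehat Z_\alpha.
\end{gathered}
\end{equation}
In case D0, VR refers to partial sums taken from the end of the sample. In cases D1 and D2 the direction is irrelevant, because the residuals sum to zero. Local asymptotic power is the probability under $\theta$ that a statistic in \eqref{eq:stats} falls below its null $\alpha$-quantile.

\begin{proposition}\label{prop:standard}
Fix $R^2\in[0,1)$, let $m\to\infty$ and let $c=c_m\le0$.

(a) If $|c|/m^{1/2}\to h<\infty$, local asymptotic power of the variance ratio test tends to
\[
\Phi\Big(\Phi^{-1}(\alpha)+\frac h4\,\frac{1-2R^2}{1-R^2}\Big).
\]

(b) If $|c|/m^{3/4}\to h<\infty$, local asymptotic power of the ADF, $\widehat Z_\alpha$ and MSB tests tends to
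\[
\Phi\Big(\Phi^{-1}(\alpha)+\frac{h^2}8\,\frac{1-2R^2}{1-R^2}\Big).
\]
Parts (a) and (b) extend to $h=\infty$ if $c=o(m)$ and $R^2\ne1/2$.

(c) If $|c|/m\to h\in(0,\infty)$, local asymptotic power of all four tests tends to one if $h>4R^2-2$ and to zero if $h<4R^2-2$.
\end{proposition}

For fixed $c$, the power of all four tests tends to $\alpha$, while the envelope tends to $\pi^*(\theta)$. Except near $R^2=1/2$, their loss of power with many regressors is thus a property of the statistics rather than of the residuals. If $R^2<1/2$ and $m^{1/2}\ll|c|\ll m^{3/4}$, the power of the variance ratio test tends to one and that of its three competitors tends to $\alpha$. If $R^2>1/2$, the four tests are biased, and their power can even tend to zero. This agrees with the dips below the nominal level that Reichold (2022) reports for $R^2=0.8$.

\section{Summary and Conclusion}\label{sec:conc}

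This paper determines how much local power can be extracted from OLS residuals. With many regressors, the envelope is that of observing the adjusted regression error with an independent Brownian motion added. It is attained by a self-normalized test, so avoiding long-run variance estimation costs no power in this limit. For an observed series, power is gained by cumulating less than the variance ratio test does (Nielsen, 2009). For residuals from a large regression, it is gained by cumulating more.

The bounds are Gaussian bounds and presume a negligible initial value. Proposition~\ref{prop:standard} and the statements under general short-run dynamics let $T$ grow before $m$. We have not studied how large $m$ must be for the ranking to reverse, or the size of the new test under serial correlation in small samples. Both questions call for a simulation study.

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

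Anderson, T.W. (1955). The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. \emph{Proceedings of the AMS} 6, 170--176.

Breitung, J. (2002). Nonparametric tests for unit roots and cointegration. \emph{Journal of Econometrics} 108, 343--363.

Bykhovskaya, A. and V. Gorin (2022). Cointegration in large VARs. \emph{Annals of Statistics} 50, 1593--1617.

Cheng, C. and A. Montanari (2024). Dimension free ridge regression. \emph{Annals of Statistics} 52, 2879--2912.

Derezi\'nski, M., F. Liang, Z. Liao and M.W. Mahoney (2020). Precise expressions for random projections: Low-rank approximation and randomized Newton. arXiv:2006.10653.

Elliott, G., M. Jansson and E. Pesavento (2005). Optimal power for testing potential cointegrating vectors with known parameters for nonstationarity. \emph{Journal of Business \& Economic Statistics} 23, 34--48.

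Elliott, G. and E. Pesavento (2009). Testing the null of no cointegration when covariates are known to have a unit root. \emph{Econometric Theory} 25, 1829--1850.

Elliott, G., T.J. Rothenberg and J.H. Stock (1996). Efficient tests for an autoregressive unit root. \emph{Econometrica} 64, 813--836.

Engle, R.F. and C.W.J. Granger (1987). Co-integration and error correction: Representation, estimation, and testing. \emph{Econometrica} 55, 251--276.

Halko, N., P.G. Martinsson and J.A. Tropp (2011). Finding structure with randomness. \emph{SIAM Review} 53, 217--288.

Kremers, J.J.M., N.R. Ericsson and J.J. Dolado (1992). The power of cointegration tests. \emph{Oxford Bulletin of Economics and Statistics} 54, 325--348.

Liptser, R.S. and A.N. Shiryaev (2001). \emph{Statistics of Random Processes I}, 2nd ed. Springer.

Nielsen, M.\O. (2009). A powerful test of the autoregressive unit root hypothesis based on a tuning parameter free statistic. \emph{Econometric Theory} 25, 1515--1544.

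Onatski, A. and C. Wang (2018). Alternative asymptotics for cointegration tests in large VARs. \emph{Econometrica} 86, 1465--1478.

Perron, P. and G. Rodr\'iguez (2016). Residuals-based tests for cointegration with generalized least-squares detrended data. \emph{Econometrics Journal} 19, 84--111.

Pesavento, E. (2004). Analytical evaluation of the power of tests for the absence of cointegration. \emph{Journal of Econometrics} 122, 349--384.

Pesavento, E. (2007). Residuals-based tests for the null of no-cointegration: An analytical comparison. \emph{Journal of Time Series Analysis} 28, 111--137.

Phillips, P.C.B. (1998). New tools for understanding spurious regressions. \emph{Econometrica} 66, 1299--1325.

Phillips, P.C.B. (2002). New unit root asymptotics in the presence of deterministic trends. \emph{Journal of Econometrics} 111, 323--353.

Phillips, P.C.B. and S. Ouliaris (1990). Asymptotic properties of residual based tests for cointegration. \emph{Econometrica} 58, 165--193.

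Reichold, K. (2022). A residuals-based nonparametric variance ratio test for cointegration. arXiv:2211.06288.

Tyler, D.E. (1987). Statistical analysis for the angular central Gaussian distribution on the sphere. \emph{Biometrika} 74, 579--589.

Zhou, B. (2023). Semiparametrically optimal cointegration test. arXiv:2305.08880.
\par}

\appendix
\section{Auxiliary Results}

Throughout this section the null hypothesis holds and $m+3\le T\le\infty$. We drop the index $T$.

\begin{lemma}\label{lem:rot}
Let $W^*=[U,V']'=\Gamma_b'W$, with $b$ as in \eqref{eq:Q}. Then $\wt U=Q$ and $b^*=b$, and the law of $W^*$ has density $\psi$ with respect to the law of $W$. Moreover,
\begin{equation}\label{eq:inv}
\begin{gathered}
Z=(U+b'V)/s,\qquad X=(I+bb')^{-1/2}(V-bU),\\
\psi(W^*)=s^{1-m}\|Q\|^{-2m}\det\textstyle\int_0^1\wt X\wt X'.
\end{gathered}
\end{equation}
\end{lemma}

\noindent{\bf Proof.} Let $\bA$ be the Gram matrix of $W$. We have $\Gamma_be_1=[1,-b']'/s$, so $\wt U=Q$. The normal equations read $\bA\Gamma_be_1=s\|Q\|^2e_1$. Hence the first column of the Gram matrix of $W^*$ is $\|Q\|^2[1,b']'$, which gives $b^*=b$. Now \eqref{eq:inv} follows from $W=\Gamma_bW^*$ and $\det\bA=s^2\|Q\|^2\det\int\wt X\wt X'$. Conversely, for any $[U,V']'$ with nonsingular Gram matrix, \eqref{eq:inv} with $b=b^*$ defines a $W$ whose OLS coefficient is $b^*$.

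Fix $W$ and let $\Theta$ be a Haar distributed orthogonal matrix. Then $(\Theta W)^*=\Theta^*W$, where $\Theta^*=\Gamma_{b(\Theta W)}'\Theta$. By the normal equations,
\[
\Theta^{*\prime}e_1=\bA^{-1}o/|\bA^{-1}o|,
\]
where $o=\Theta'e_1$ is uniform on the sphere. This is the direction of a $\mathcal N(0,\bA^{-2})$ vector, whose density at $w$ with respect to the uniform law is $\det\bA/|\bA w|^{m+1}$ (Tyler, 1987).

If $\Theta_0=\operatorname{diag}(1,\Theta_1)$ is orthogonal, then $\Gamma_{\Theta_1b}=\Theta_0\Gamma_b\Theta_0'$ and thus $(\Theta_0\Theta)^*=\Theta_0\Theta^*$. So $\Theta^*$ is uniformly distributed given its first row, and its density with respect to Haar measure at $\Theta$ is $\det\bA/|\bA\Theta'e_1|^{m+1}=\psi(\Theta W)$. Since $\Theta W$ has the law of $W$, every measurable $F\ge0$ satisfies
\[
\E F(W^*)=\E F(\Theta^*W)=\E[F(\Theta W)\psi(\Theta W)]=\E[F(W)\psi(W)].\tag*{$\square$}
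\]

\medskip
Let $\lambda_j=\omega_j^{-2}$ be the nonzero eigenvalues of $K$ in decreasing order, with orthonormal eigenfunctions $\varphi_j$. In case D0, $\omega_j=2T\sin\{(2j-1)\pi/(4T+2)\}$, read as $(j-1/2)\pi$ for $T=\infty$. The other cases follow by interlacing. In all cases $\omega_j/j$ is bounded away from zero and infinity and $\#\{j:\omega_j\le w\}=w/\pi+O(1+w^{3/2}T^{-1/2})$. Integration by parts gives, for smooth integrable $F$ vanishing at infinity,
\begin{equation}\label{eq:sum}
\sum_jF(\omega_j/k)=\frac k\pi\int_0^\infty F+O\Big(\int_0^\infty|F'(w)|\{1+(kw)^{3/2}T^{-1/2}\}\,dw\Big).
\end{equation}
These properties hold uniformly after deleting any one $\omega_j$.

The \emph{coordinates} of a detrended path $f$ are the numbers $\omega_j\langle f,\varphi_j\rangle$. From now on lower case letters denote coordinates rather than data. Let $z$ and the columns of $G$ be the coordinates of $\wt Z$ and $\wt X$. Their entries are i.i.d.\ standard normal, and $g_j'$ is the $j$-th row of $G$. Identify $K$ with $\operatorname{diag}(\lambda_j)$ and put
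\[
\begin{gathered}
A=G'KG,\qquad B=A^{-1}G'K,\qquad C=K-KGB,\\
S_0=4m^2C,\qquad S_1=S_0^2,\qquad S_2=mB'B.
\end{gathered}
\]
Then
\begin{equation}\label{eq:forms}
b=Bz,\qquad s^2\|Q\|^2=z'Cz,\qquad s^2\langle Q,KQ\rangle=z'C^2z,
\end{equation}
and $sKQ$ has the coordinates $Cz$.

Let $\eta=m^{-1/2}+(m/T)^{1/2}\to0$. We call a random variable $\cO(a)$ if, for each $l<\infty$ and all small $\eta$, its $L^l$ norm is at most a constant times $a$, uniformly in $j$. Such terms can be multiplied and summed by the inequalities of H\"older and Minkowski.

\begin{lemma}\label{lem:norm}
It holds that $\|A^{-1}\|=\cO(m)$, $\|B\|=\cO(m^{-1/2})$, $\|C\|=\cO(m^{-2})$ and $1/\tr A^{-1}=\cO(m^{-2})$. In particular, $\|S_i\|=\cO(1)$ for $i=0,1,2$.
\end{lemma}

\noindent{\bf Proof.} We use two facts from Halko et al.\ (2011, Propositions 10.1, 10.3 and 10.4). First, for $l\ge4$ and $t\ge1$, the pseudoinverse of a $k\times(k+l)$ standard Gaussian matrix has norm above $te\sqrt{k+l}/(l+1)$ with probability at most $t^{-l}$. Second, for fixed $D$, $\|DG\|$ has mean at most $\sqrt m\|D\|+\|D\|_F$ and sub-Gaussian upper deviations of scale $\|D\|$.

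Keeping only the first $2m$ terms of $A=\sum_j\lambda_jg_jg_j'$ gives $\|A^{-1}\|=\lambda_{2m}^{-1}\cO(m^{-1})=\cO(m)$. Next, split $G$, $K$ and a unit vector $h$ after row $\lfloor m/2\rfloor$, indexing the parts by 1 and 2. The pseudoinverse $G_1^-$ and $K_2^{1/2}G_2$ both have norm $\cO(m^{-1/2})$. The first part of $w=K^{1/2}(h-GG_1^-h_1)$ vanishes, so
\[
|w|\le\|K_2^{1/2}\|+\|K_2^{1/2}G_2\|\,\|G_1^-\|=\cO(m^{-1}),
\]
with a bound that does not depend on $h$. The claims for $C$ and $B$ follow from
\[
h'Ch=\min_\beta|K^{1/2}(h-G\beta)|^2\le|w|^2,\qquad Bh=G_1^-h_1+A^{-1}G'K^{1/2}w,
\]
and $\|A^{-1}G'K^{1/2}\|^2=\|A^{-1}\|$. Finally, the kernel of $G_1$ has dimension at least $m/2$. Hence at least $m/2$ eigenvalues of $A$ are at most $\|K_2^{1/2}G_2\|^2=\cO(m^{-1})$. \hfill$\square$

\begin{lemma}\label{lem:diag}
Let $a_j=4m^2/(\omega_j^2+4m^2)$. Then $(S_0)_{jj}=a_j\{1+\cO(\eta)\}$ and $(S_i)_{jj}=2a_j^2\{1+\cO(\eta)\}$ for $i=1,2$. Hence $\tr S_i$ and $z'S_iz$ are $m\{1+\cO(\eta)\}$ for $i=0,1,2$.
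\end{lemma}

\noindent{\bf Proof.} Let $A_j$ and $B_j$ be computed without row $j$, so that they are independent of $g_j$. Put $\gamma_j=g_j'A_j^{-1}g_j$ and $r_j=1/(\omega_j^2+\gamma_j)$. The Sherman-Morrison formula gives $Be_j=r_jA_j^{-1}g_j$, and therefore
\begin{equation}\label{eq:loo}
C_{jj}=r_j,\qquad(B'B)_{jj}=r_j^2\,g_j'A_j^{-2}g_j,\qquad(C^2)_{jj}=r_j^2(1+|B_j'g_j|^2).
\end{equation}
Let $t_k=\tr A^{-k}$. In every $L^l$, a Gaussian quadratic form deviates from its mean by at most a constant times the Frobenius norm of its matrix. By interlacing, $|\tr A_j^{-k}-t_k|\le\|A_j^{-1}\|^k$. Lemma~\ref{lem:norm} thus gives
\[
\gamma_j=t_1+\cO(m^{3/2}),\qquad g_j'A_j^{-2}g_j=t_2+\cO(m^{5/2}).
\]
Now
\begin{equation}\label{eq:fix}
m=\tr(A^{-1}A)=\sum_j\frac{\gamma_j}{\omega_j^2+\gamma_j}=\sum_j\frac{t_1}{\omega_j^2+t_1}+\cO(m^{1/2}),
\end{equation}
because the $j$-th terms differ by at most $|\gamma_j-t_1|(1+m^2/t_1)/(\omega_j^2+m^2)$. By \eqref{eq:sum} and $t_1=\cO(m^2)$, the last sum is $\sqrt{t_1}/2+\cO(m\eta)$. Hence $t_1$ and $\gamma_j$ are $4m^2+\cO(m^2\eta)$. Since $r_j\le\|C\|$,
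\[
r_j(\omega_j^2+4m^2)=1+r_j(4m^2-\gamma_j)=1+\cO(\eta),
\]
which is the claim for $S_0$.

By \eqref{eq:sum}, the sums of $a_j$, $2a_j^2$ and $\omega_j^2/(\omega_j^2+4m^2)^2$ are $m$, $m$ and $1/(8m)$, up to factors $1+O(\eta)$. Inserting \eqref{eq:loo} into the identity $t_1=\sum_j\omega_j^2(B'B)_{jj}$ thus gives $t_2=32m^3+\cO(m^3\eta)$. This proves the claim for $S_2$ and shows that $\tr B'B=1+\cO(\eta)$. The same holds for $B_j$, so $|B_j'g_j|^2=1+\cO(\eta)$, which proves the claim for $S_1$. The last statement follows by summing over $j$ and using $\|S_i\|_F^2\le\|S_i\|\tr S_i$. \hfill$\square$

\medskip
The next lemma is the main step. It gives the conditional law of the low frequencies of $(Z,X_1)$ given the entire residual path. Let $x$ be the first column of $G$ and $y$ the coordinates of $Y_{m,T}$. The index $[k]$ selects the first $k$ entries.

\begin{lemma}\label{lem:key}
Fix $k$ and a bounded Lipschitz function $F$ on $\mathbb R^{2k}$. For $w\in\mathbb R^k$ let $\bar F(w)=\E F((w+N_1)/\sqrt2,N_2)$, with $N_1,N_2$ independent $\mathcal N(0,I_k)$ vectors. Then
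\[
\E\big|\E[F(z_{[k]},x_{[k]})\mid Q]-\bar F(y_{[k]})\big|\to0.
\]
\end{lemma}

\noindent{\bf Proof.} \emph{Step 1: a decomposition.} Let $q$ and $v$ be the coordinates of $\wt U=Q$ and $\wt V$ in Lemma~\ref{lem:rot}. The unit vector $n=Kq/|Kq|=Cz/|Cz|$ is a function of $Q$, and $b^*=b$ means that $v'n=b\|Q\|^2/|Kq|$. Thus $b$ is a function of $(q,v'n)$. For $j\le k$ put
\[
h_j=e_j-n_jn,\qquad y_j^\circ=n_j\|Q\|^2/|Kq|,\qquad d=(I+bb')^{-1/2}e_1.
\]
Then $v'e_j=v'h_j+y_j^\circ b$, and \eqref{eq:inv} becomes
\begin{equation}\label{eq:dec}
z_j=(q_j+y_j^\circ|b|^2+h_j'vb)/s,\qquad x_j=h_j'vd+(y_j^\circ-q_j)b_1/s.
\end{equation}
By \eqref{eq:forms} and Lemma~\ref{lem:diag}, $|b|^2\to1$ and $s^2\to2$ in probability. The law of $b$ is rotation invariant, so $b_1=o_\mP(1)$. By Lemma~\ref{lem:norm}, $(S_0z)_j=O_\mP(1)$. It follows that $q_j=\omega_j^2(Cz)_j/s=o_\mP(1)$, $n_j=o_\mP(1)$ and
\begin{equation}\label{eq:y}
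y_j=\frac{(S_0z)_j}{(2z'S_0z/m)^{1/2}}=O_\mP(1),\qquad y_j^\circ=\frac{(S_0z)_j\,z'S_0z}{s\,z'S_1z}=y_j+o_\mP(1).
\end{equation}
The Gram matrices of $(h_1,\ldots,h_k)$ and of $(b,d)$ therefore tend to identity matrices. Let $\Pi_1$ and $\Pi_2$ be the projections onto the spans of these two families. As $z_j$ and $x_j$ are standard normal, \eqref{eq:dec} shows that $h_j'vb$ and $h_j'vd$ are $O_\mP(1)$. Hence $\|\Pi_1v\Pi_2\|=O_\mP(1)$.

\emph{Step 2: resampling.} Let $v^\dagger$ be an independent standard normal array and put
\[
v^+=v+\Pi_1(v^\dagger-v)\Pi_2.
\]
A superscript $+$ marks quantities computed from $(q,v^+)$. Since $\Pi_1n=0$, both $Q$ and $b$ are unchanged, and so are all coefficients in \eqref{eq:dec}.

Let $\nu$ be the measure under which all entries of $q$, $v$ and $v^\dagger$ are i.i.d.\ standard normal. Under $\nu$ and given $(q,v'n)$, the projections are fixed and $\Pi_1v\Pi_2$ is a standard Gaussian block independent of the rest of $v$. So $(q,v,v^+)$ and $(q,v^+,v)$ have the same law under $\nu$. By Lemma~\ref{lem:rot}, the null law has density $\psi$ with respect to $\nu$. For every measurable $F_0$ with $|F_0|\le1$ we thus obtain
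\begin{equation}\label{eq:tv}
|\E F_0(q,v^+)-\E F_0(q,v)|\le\E_\nu|\psi^+-\psi|=2\,\E(1-\psi^+/\psi)_+.
\end{equation}
By \eqref{eq:inv}, $\psi^+/\psi=\det A^+/\det A$ and $G^+=G+\Xi$, where $\Xi=(v^+-v)(I+bb')^{-1/2}$. The matrix $\Xi$ has rank at most two and, by Step~1, norm $O_\mP(1)$. Since $K\ge KGA^{-1}G'K$,
\[
A^+=G^{+\prime}KG^+\ge(I+B\Xi)'A(I+B\Xi).
\]
Hence $\psi^+/\psi\ge\det(I+B\Xi)^2$. This tends to one in probability because $\|B\|=o_\mP(1)$ and the rank is bounded. The bound \eqref{eq:tv} therefore tends to zero.

\emph{Step 3: conclusion.} We have $h_j'v^+b=h_j'v^\dagger b$ and $h_j'v^+d=h_j'v^\dagger d$. Given $(q,v)$, these $2k$ variables are centered normal, and their covariance matrix tends to $I_{2k}$ in probability. By \eqref{eq:dec},
\[
z_j^+=(y_j+h_j'v^\dagger b)/\sqrt2+o_\mP(1),\qquad x_j^+=h_j'v^\dagger d+o_\mP(1).
\]
Uniformly over measurable $\phi$ with $|\phi|\le1$, it follows that
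\[
\E[\phi(Q)F(z_{[k]},x_{[k]})]=\E[\phi(Q)F(z^+_{[k]},x^+_{[k]})]+o(1)=\E[\phi(Q)\bar F(y_{[k]})]+o(1).
\]
As $y$ is a function of $Q$, this is the claim. \hfill$\square$

\begin{lemma}\label{lem:clt}
Let $T=\infty$. There are constants $c_{1m}$ and $c_{2m}$ such that, as $m\to\infty$,
\[
\sqrt m(\log\mathrm{VR}-c_{1m})\wto\mathcal N(0,4),\qquad\sqrt m(\log\|Q\|^2-c_{2m})\wto\mathcal N(0,1).
\]
\end{lemma}

\noindent{\bf Proof.} Let $D=(mA)^{-1}$. We first show that, in probability,
\begin{equation}\label{eq:mom}
m^{-1}\tr S_0^k\to1,\,1,\,2,\,5\quad\text{and}\quad m^{-1}\tr D^k\to4,\,32,\,320,\,3584
\end{equation}
for $k=1,2,3,4$, respectively. Fix $\kappa_1,\kappa_2\ge0$, replace $\omega_j^2$ by $\omega_j^2+\kappa_1m^2$ and add $\kappa_2m^{-1}I$ to $A$. The bounds on $\|A^{-1}\|$ and $1/\tr A^{-1}$ persist. The argument for \eqref{eq:fix} then shows that $\bar t=m^{-2}\tr A^{-1}$ satisfies
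\[
\kappa_2\bar t+\bar t\big/\big(2\sqrt{\kappa_1+\bar t}\,\big)=1+o_\mP(1).
\]
The left-hand side is strictly increasing in $\bar t$, so $\bar t$ converges to the root. For $\kappa_1=0$ this gives
\[
m^{-1}\tr D(I+\kappa_2D)^{-1}\to\frac{16}{(1+\sqrt{1+16\kappa_2})^2}=4-32\kappa_2+320\kappa_2^2-3584\kappa_2^3+\cdots.
\]
For $\kappa_2=0$ it gives $\sqrt{\kappa_1+\bar t}\to1+\sqrt{1+\kappa_1}$, and $C$ is replaced by $C(I+\kappa_1m^2C)^{-1}$. Indeed, with finitely many rows, $C$ inverts the compression of $K^{-1}$ to the orthogonal complement of the columns of $G$, and the identity passes to the limit. Summing the diagonal entries $r_j=\{1+\cO(\eta)\}/\{\omega_j^2+(\kappa_1+\bar t)m^2\}$ yields
\[
m\tr C(I+\kappa_1m^2C)^{-1}\to\frac1{2(1+\sqrt{1+\kappa_1})}=\frac14-\frac{\kappa_1}{16}+\frac{\kappa_1^2}{32}-\frac{5\kappa_1^3}{256}+\cdots.
\]
By Lemmas~\ref{lem:norm} and \ref{lem:diag}, the Taylor remainders of order $k$ of the two left-hand sides are $\kappa_i^k\cO(1)$. Letting $\kappa_i\downarrow0$ after $m\to\infty$ identifies the coefficients one at a time and proves \eqref{eq:mom}.

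Next, differentiation with respect to $G$ gives
\[
dC=-C(dG)B-B'(dG)'C,\qquad dD=-B(dG)D-D(dG)'B'.
\]
So the differentials of $S_0$, $S_0^2$, $D$ and $D^2$ have rank at most $4m$ and Frobenius norm $\cO(m^{-1/2})\|dG\|_F$. The gradients of their traces are thus $\cO(1)$. By the Gaussian Poincar\'e inequality, applied to finitely many rows and then passed to the limit, these four traces have bounded variance.

Finally, $4m^2\mathrm{VR}=z'S_0^2z/z'S_0z$. Its logarithm therefore equals a constant plus
\[
z'\big(S_0^2/\tr S_0^2-S_0/\tr S_0\big)z+O_\mP(m^{-1}).
\]
The matrix in this form has trace zero and norm $O_\mP(m^{-1})$. By \eqref{eq:mom}, $m$ times the conditional variance tends to $2(5-2\cdot2+1)=4$. Lyapunov's theorem, applied given $G$, proves the first claim.

By the normal equations, $\|Q\|^2=e_1'\bA^{-1}e_1/e_1'\bA^{-2}e_1$, where $\bA$ is distributed as $A$ with $m+1$ columns. By rotation invariance, replacing $e_1$ with an independent standard normal vector does not change the law of this ratio. The same argument then applies with $D$ in place of $S_0$ and gives the variance $2\{32/4^2-2\cdot320/(4\cdot32)+3584/32^2\}=1$. \hfill$\square$

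\section{Proofs}

\noindent{\bf Proof of Proposition~\ref{prop:fixed}.} By Lemma~\ref{lem:rot}, every bounded $F$ satisfies
\[
\E_\theta F(Q)=\E_0[F(Q)L_\theta(W)]=\E[F(\wt U)\psi(W)L_\theta(\Gamma_{b^*}W)],
\]
where in the last expression $W=[U,V']'$ is a standard Brownian motion. This proves (a).

For (b), let $W_T$ be this Brownian motion sampled at the dates $t/T$. By Lemma~\ref{lem:rot} for finite $T$, a residuals-based test $\phi_T$ has rejection probability
\[
\E[\phi_T(\wt U_T)\,\psi(W_T)L_{\theta,T}(\Gamma_{b_T^*}W_T)].
\]
The weight $\psi(W_T)L_{\theta,T}(\Gamma_{b_T^*}W_T)$ is a continuous function of Riemann and It\^o sums, so it converges in probability to $\psi(W)L_\theta(\Gamma_{b^*}W)$. All these weights are nonnegative with mean one. By Scheff\'e's lemma they converge in $L^1$. Moreover, $\wt U_T$ is a function of $\wt U$, obtained by sampling and detrending. The rejection probability is therefore $\E[\phi_T(\wt U_T)f_\theta(\wt U)]+o(1)$, uniformly in $\phi_T$, and likewise under the null hypothesis. The inequality $\phi f_\theta\le k\phi f_0+(f_\theta-kf_0)_+$ gives $\limsup_T\pi_{m,T}\le\pi_{m,\infty}$. The Neyman-Pearson test attains the minimum in \eqref{eq:NP}.

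Conversely, continuous functions are dense in $L^1$ of any finite Borel measure on $C[0,1]$. So there is a continuous test $\phi(Q)$ with size below $\alpha$ and power arbitrarily close to $\pi_{m,\infty}$. Under Assumption~\ref{ass:gauss}, the residuals divided by $\{\sum_t(\Delta\widehat u_t)^2\}^{1/2}$ converge weakly to $Q$. Applying $\phi$ to them gives $\liminf_T\pi_{m,T}\ge\pi_{m,\infty}$. \hfill$\square$

\bigskip
\noindent{\bf Proof of Proposition~\ref{prop:main}.} We first verify that $\Lambda_\theta$ is a continuous version of the likelihood ratio of $\wt Y$. The drift of $Y$ is $c(Z+\delta X_1)/\sqrt2$. This is an Ornstein-Uhlenbeck process with coefficient $c$, whose noise has variance rate $\gamma^2$ and covariance rate $c/2$ with the noise of $Y$. Its Kalman-Bucy filter $a$ has gain $\chi+c$, where $\chi'=\gamma^2-\chi^2$ and $\chi(0)=|c|/2$, and the likelihood ratio of $Y$ is $\exp(\int a\,dY-\frac12\int a^2)$ with an It\^o integral (Liptser and Shiryaev, 2001, Chapters 7 and 10). Passing to the Stratonovich integral gives \eqref{eq:Lambda}.

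The process $a-(\chi+c)Y$ is continuously differentiable. Integration by parts thus shows that $\log\Lambda_\theta^0$ is a constant plus a continuous quadratic form on $C[0,1]$. In cases D0 and D1, $\wt Y$ determines $Y$. In case D2 it determines the bridge $Y(r)-rY(1)$, and integrating over the independent normal variable $Y(1)$ preserves this form. By \eqref{eq:H}, the compression of $H$ to functions with integral zero does not vanish. So $\Lambda_\theta(\wt Y)$ is not constant, its distribution is continuous, and $\pi^*(\theta)>\alpha$.

\emph{Convergence under the null hypothesis.} For finite $T$, we obtain $(Z_T,X_{1,T})$ by sampling a fixed Brownian motion $(Z,X_1)$. Then $L_{\theta,T}\to L_\theta$ in $L^1$ by Scheff\'e's lemma. Acting on step functions, $K_T\to K$ in operator norm. Passing to subsequences, we may therefore assume that each eigenfunction of $K_T$ converges in $L^2$ to the corresponding eigenfunction of $K$. For tight families of paths, each fixed coordinate with respect to $K_T$ then differs from that with respect to $K$ by $o_\mP(1)$. This allows us to treat both cases together.

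Apply Lemma~\ref{lem:key} to the real and imaginary parts of $F=\exp(iw'z_{[k]})$ and take expectations. This gives
\[
e^{-|w|^2/2}=e^{-|w|^2/4}\,\E\exp(iw'y_{[k]}/\sqrt2)+o(1),
\]
so $y_{[k]}\wto N_0\sim\mathcal N(0,I_k)$. Using the lemma again,
\[
(y_{[k]},z_{[k]},x_{[k]})\wto\big(N_0,(N_0+N_1)/\sqrt2,N_2\big),
\]
with $N_0,N_1,N_2$ independent. This is the law of the first $k$ coordinates of $(\wt Y,\wt Z,\wt X_1)$.

By \eqref{eq:y}, $Y_{m,T}$ is $2^{-1/2}+o_\mP(1)$ times the path with coordinates $S_0z$. Given $G$, this path is centered Gaussian, with covariance at most that of $\|S_0\|\wt Z_T$. By the inequality of Anderson (1955), it lies in any closed, convex and symmetric set with at least the conditional probability of $\|S_0\|\wt Z_T$. Since $\|S_0\|=O_\mP(1)$, the paths $Y_{m,T}$ are tight. Hence
\begin{equation}\label{eq:joint}
(Y_{m,T},\wt Z,\wt X_1)\wto(\wt Y,\wt Z,\wt X_1).
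\end{equation}

\emph{Parts (a) and (b).} Let $\wt L=\E_0[L_\theta\mid\wt Z,\wt X_1]$, which does not depend on $m$. Since $Q_T$ is a function of $(\wt Z,\wt X)$, its likelihood ratio $\ell=\E_0[L_{\theta,T}\mid Q_T]$ differs from $\E_0[\wt L\mid Q_T]$ by $o(1)$ in $L^1$. Given $\epsilon>0$, choose $k$ and a bounded Lipschitz function $F$ of the first $k$ coordinates of $(\wt Z,\wt X_1)$ such that $\E_0|\wt L-F|<\epsilon$. Together with \eqref{eq:joint}, this approximation shows that $\E_0[\phi(Y_{m,T})\wt L]\to\E_0[\phi(\wt Y)\wt L]$ for bounded continuous $\phi$. This proves (a).

Regard $\bar F$ as a function of the path. Lemma~\ref{lem:key} gives $\limsup\E_0|\ell-\bar F(Y_{m,T})|\le\epsilon$. In the limit model, $\Lambda_\theta(\wt Y)=\E_0[\wt L\mid\wt Y]$ and $\bar F(\wt Y)=\E_0[F\mid\wt Y]$. By continuity of both functionals,
\[
\lim\E_0\min\{1,|\Lambda_\theta(Y_{m,T})-\bar F(Y_{m,T})|\}\le\E_0|\Lambda_\theta(\wt Y)-\bar F(\wt Y)|\le\epsilon.
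\]
As $\epsilon$ is arbitrary, (b) follows.

\emph{Part (c).} Every residuals-based test is a function of $Q_T$. Using $\E_0\ell=1$ and (b),
\[
\pi_{m,T}(\theta)\le\alpha k_\alpha+1-\E_0\min(\ell,k_\alpha)\to\alpha k_\alpha+\E_0\big(\Lambda_\theta(\wt Y)-k_\alpha\big)_+=\pi^*(\theta).
\]
By (a), the test based on $\Lambda_\theta(Y_{m,T})$ has limiting size $\alpha$ and limiting power $\pi^*(\theta)$. Multiplying it by a factor that tends to one makes its level at most $\alpha$, which gives the reverse inequality. \hfill$\square$

\bigskip
\noindent{\bf Proof of Proposition~\ref{prop:standard}.} Here $T=\infty$ and $c=O(m)$. Let $n=m-1$ and compute $G$, $S_i$ and $a_j$ from the $n$ regressors $X_2,\ldots,X_m$, with $n$ in place of $m$. Under $\theta$, the coordinates $(z,x)$ of $(\wt Z,\wt X_1)$ are centered Gaussian and independent of $G$.

\emph{Step 1: their covariance $\Sigma$.} The coordinates are the integrals of $\omega_j\cI^*\varphi_j$ with respect to $dZ$ and $dX_1$. These functions are orthonormal eigenfunctions of $K^\circ=\cI^*P\cI$ with eigenvalues $\lambda_j$. The covariance of $dZ$ is given by \eqref{eq:H}, and the cross covariance kernel of $dZ(r)$ and $dX_1(r')$ is $c\delta e^{c(r-r')}1\{r'<r\}$. Hence $\|\Sigma\|=O(1)$ and $\|\Sigma-I\|_F^2=O(1+|c|)$.

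The operator with kernel $\frac{|c|}2e^{c|r-r'|}$ and the operator $c^2K^\circ(I+c^2K^\circ)^{-1}$ both have norm at most one. Both map $f$ to a solution of $-g''+c^2g=c^2f+\text{constant}$. Their difference thus maps into the span of $1$, $e^{cr}$ and $e^{-cr}$, and has bounded trace norm. With $D_c=\operatorname{diag}\{c^2/(\omega_j^2+c^2)\}$ it follows that, up to terms of bounded trace norm,
\begin{equation}\label{eq:cov}
\operatorname{Cov}(z)=I+(\delta^2-1)D_c,\qquad\tfrac12\{\operatorname{Cov}(z,x)+\operatorname{Cov}(x,z)\}=-\delta D_c.
\end{equation}
Moreover, $\operatorname{Cov}(x)=I$.

\emph{Step 2: the quadratic forms.} Put $p=|c|/(|c|+2n)$, $p_0=p$ and $p_1=p_2=2p-p^2$. By \eqref{eq:sum}, $\sum_j(D_c)_{jj}a_j=np_0+O(1)$ and $\sum_j2(D_c)_{jj}a_j^2=np_1+O(1)$. Lemma~\ref{lem:diag} then gives $\tr(D_cS_i)=np_i+O_\mP(1+|c|n^{-1/2})$.

Write $(z,x)=\Sigma^{1/2}(z^\circ,x^\circ)$ with standard normal $(z^\circ,x^\circ)$. Define $\varepsilon_i=z^{\circ\prime}S_iz^\circ/n-1$. These variables are $O_\mP(n^{-1/2})$ and their joint law does not depend on $\theta$. Given $G$, the difference between any of $z'S_iz$, $z'S_ix$, $x'S_ix$ and its counterpart in $(z^\circ,x^\circ)$ has variance at most a constant times $\|S_i\|^2\|\Sigma-I\|_F^2$. Its mean follows from \eqref{eq:cov}. Let $\doteq$ denote equality up to $O_\mP(\sqrt{1+|c|}/n)$. Then
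\[
\begin{gathered}
z'S_iz/n\doteq1+\varepsilon_i+(\delta^2-1)p_i,\\
z'S_ix/n=-\delta p_i+O_\mP(n^{-1/2}),\qquad x'S_ix/n=1+O_\mP(n^{-1/2}).
\end{gathered}
\]
By the Frisch-Waugh theorem, $b_1=z'S_0x/x'S_0x=-\delta p+O_\mP(n^{-1/2})$. With $\bar z=z-b_1x$ and $M_i=\bar z'S_i\bar z/n$, the same theorem and \eqref{eq:forms} give
\[
s^2=1+b_1^2+M_2,\qquad4n^2\mathrm{VR}=M_1/M_0,\qquad8n\|Q\|^2=M_0/(s^2/2).
\]
Put $M=(1-p)(1+\delta^2p)$ and $\vartheta=1-\delta^2+2\delta^2p$. Substitution yields $M_i\doteq1+\varepsilon_i-\vartheta p_i+\delta^2p^2$, and hence
\begin{equation}\label{eq:exp}
\begin{gathered}
M_0\doteq M+\varepsilon_0,\qquad M_1\doteq M-\vartheta p(1-p)+\varepsilon_1,\\
s^2/2\doteq M+\vartheta p^2/2+\varepsilon_2/2.
\end{gathered}
\end{equation}

\emph{Step 3: the end points.} The $\varphi_j$ are uniformly bounded, since they have unit norm and solve $\varphi_j''=-\omega_j^2\varphi_j$ with $\omega_j\ge\pi/2$. Consider the residual of $\wt Z$ on $\wt X_2,\ldots,\wt X_m$ when $c=0$. Changing the sign of $(z_j,g_j)$ changes the sign of its $j$-th coordinate only, so its coordinates are uncorrelated. Its second moment at any point $r$ is therefore at most a constant times $\E\tr C=O(1/n)$. Given $G$, its value at $r$ is linear in $z$, so under $\theta$ this bound grows by at most the factor $\|\Sigma\|$. The same applies to $\wt X_1$. As $b_1=O_\mP(1)$ and $s\ge1$, we get $Q(0)^2+Q(1)^2=O_\mP(1/n)$. By \eqref{eq:stats}, with probability tending to one, ADF, $\widehat Z_\alpha$ and MSB are thus fixed increasing functions of $\log\|Q\|^2+O_\mP(1/n)$.

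\emph{Step 4: power.} If $c=o(m)$, then $p\to0$ and \eqref{eq:exp} gives
\begin{align*}
\log(4n^2\mathrm{VR})&=\varepsilon_1-\varepsilon_0-\{1-\delta^2+o(1)\}p+o_\mP(n^{-1/2}),\\
\log(8n\|Q\|^2)&=\varepsilon_0-\varepsilon_2/2-\{1-\delta^2+o(1)\}p^2/2+o_\mP(n^{-1/2}).
\end{align*}
Taking $c=0$ and using Lemma~\ref{lem:clt} shows that, after deterministic centering, $\varepsilon_1-\varepsilon_0$ and $\varepsilon_0-\varepsilon_2/2$ are asymptotically normal with standard deviations $2/\sqrt n$ and $1/\sqrt n$. Parts (a) and (b), including the case $h=\infty$, follow from $p\sim|c|/(2n)$ and $1-\delta^2=(1-2R^2)/(1-R^2)$.

In (c), $p\to h/(h+2)$. The null quantiles of $4n^2\mathrm{VR}$ and $8n\|Q\|^2$ tend to one. By \eqref{eq:exp}, both statistics converge under $\theta$ to constants, which are below one if $\lim\vartheta>0$ and above one if $\lim\vartheta<0$. Finally, $\lim\vartheta=(1+\delta^2)(h+2-4R^2)/(h+2)$. \hfill$\square$

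\bigskip
\noindent{\bf Proof of Corollary~\ref{cor:half}.} Let $y_j$ be the coordinates of $\wt Y$ and consider $\sum_{j\le|c|}(y_j^2-1)$. By Step~1 of the preceding proof, its standard deviation is $O(|c|^{1/2})$ under both hypotheses. Its mean is zero under the null hypothesis and, by \eqref{eq:cov}, of exact order $|c|$ under $\theta$ if $\delta^2\ne1$. This proves the first claim.

If $\delta^2=1$, then $H$ in \eqref{eq:H} has rank one. The two laws of $Y$ differ only in the standardized integral $\int_0^1e^{cr}dY$, whose variance is one under the null hypothesis and $(3+e^{2c})/4$ under $\theta$. The most powerful test based on $Y$ rejects for small absolute values of this integral and has the stated power. The path $\wt Y$ is a function of $Y$ and determines $Y$ in cases D0 and D1. \hfill$\square$

\end{document}
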